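# Linear 0-1 Optimization With Two-Layered Perceptrons

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which linear 0-1 optimization problems can be solved exactly by a two-layered perceptron with hard-limiting nodes, when the number of hidden nodes is unrestricted. After dependent variables are eliminated and some variables are complemented, every such problem splits into a packing problem and a covering problem. The packing problems that can occur are products of problems of four explicit types, all defined by cardinality constraints. Together with a condition on weights, this characterizes the solvable problems. In particular, the polytope of a solvable problem of dimension $d\ge1$ has at most $4d-2$ facets, and the factor 4 is best possible.

Key words: combinatorial optimization, multi-layered perceptrons, 0-1 polytopes, matroids

## 1 Introduction

A linear 0-1 problem asks for a point of a fixed set $F\subseteq\{0,1\}^N$ that maximizes a given objective $w\in\mathbb R^N$. Zwietering, Aarts and Wessels [12] showed that three-layered perceptrons solve all such problems. This motivated their study of two-layered perceptrons [13], in which they report that two layers do not suffice for dynamic lot-sizing or for sorting; see also [14].

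This suggests a general question: which problems *can* be solved with two layers? Since the hidden layer may compare every pair of feasible solutions, computational hardness gives no immediate obstruction.

Earlier work on two-layered perceptrons concerns single decision regions. Geometric obstructions are given by Gibson and Cowan [5], in [13], and by Brightwell, Kenyon and Paugam-Moisy [2]. Mayoraz [9] shows that recognizing the realizable regions is intractable. More recent papers study the size of threshold networks for piecewise constant functions [8], and the size of rectifier networks that compute optimal values [6, 7]. Closest to part of our work is the classification of ideal weighted threshold access structures by Beimel, Tassa and Weinreb [1]. It concerns matroids in which spanning one distinguished element is a threshold function, a property that we encounter for all elements at once. We know of no earlier structural restriction that applies to all problems solvable with two layers.

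Here we give a necessary and sufficient condition for arbitrary $F$. Three ingredients have known precursors. Lemma 1(a) and (c) extend the exclusive-or arguments of [2, 5, 13]. Lemma 1(b) is an analogue of Tutte's theorem that an element of a connected matroid can be deleted or contracted without losing connectivity [11]. The splitting property of Theorem 1 is familiar from generalized polymatroids [4].

Section 2 fixes the notation, Section 3 contains the theorems, and Section 4 discusses their consequences. The lemmas are proved in the appendix.

## 2 Preliminaries

Let $\Theta(\lambda)=1$ for $\lambda\ge0$, and $\Theta(\lambda)=0$ otherwise. A 2-LP has one hidden layer and one output layer. Each node applies $\Theta$ to an affine function of the preceding layer.

Let $E=\{1,\dots,N\}$. We identify subsets of $E$ with 0-1 vectors, write $S+i$ and $S-i$ for $S\cup\{i\}$ and $S\setminus\{i\}$, and put $w(S)=\sum_{i\in S}w_i$. Further, $w^+=\max(w,0)$ and $w^-=\min(w,0)$, coordinatewise.

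A *problem* is a nonempty set $F\subseteq\{0,1\}^E$. It is *solvable* if some 2-LP with $N$ inputs and $N$ outputs returns, for every $w\in\mathbb R^N$, a point of $F$ that maximizes $w\cdot x$. "Almost all $w$" means all $w$ outside finitely many hyperplanes through the origin. For almost all $w$ the optimum is unique, and we denote it by $x(w)$ or $x^F(w)$.

The dimension and faces of $F$ are those of $\mathrm{conv}(F)$, and a face is identified with its vertex set. We call $F$ *full* if it has dimension $N$. We use the following operations.

- A *flip* replaces $x_i$ by $1-x_i$. Flipping all coordinates gives the *mirror image* $\bar F$.
- A *projection* drops coordinates.
- A *section on* $S$ is a problem in $\{0,1\}^S$ obtained by fixing the coordinates outside $S$.

**Proposition 1** *$F$ is solvable if and only if every $e\in E$ has a representation*
$$x_e(w)=\Theta(g(w)-\theta),\qquad g(w)=\sum_j c_j\,\mathrm{sgn}(u_j\cdot w),\tag{1}$$
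*valid for almost all $w$. Solvability is preserved by flips, products, projections, faces and sections.*

**Proof** Since $x(\lambda w)=x(w)$ for $\lambda>0$, letting $\lambda\to\infty$ removes the hidden biases and gives (1). Conversely, orient each $u_j$ so that its first nonzero entry is positive, and replace sgn by $2\Theta-1$. The resulting 2-LP returns $x(w+(\varepsilon,\dots,\varepsilon^N))$ for small $\varepsilon>0$, and this point is optimal for $w$.

Flips and products are clear. For a projection, set the dropped inputs to zero. For the face exposed by $v$, evaluate (1) at $v+\varepsilon w$. Sections are projections of faces. □

Suppose that a set of coordinates forms an affine coordinate system on the affine hull of $F$. The projection onto it is full, and the objective can be rewritten linearly in these coordinates. Every nonconstant coordinate belongs to such a set. Hence $F$ is solvable if and only if all these full projections are, and it suffices to treat full problems.

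A *packing problem* is a problem closed under taking subsets. Its *circuits* are the minimal infeasible sets. It is the product of its *connected factors*, which correspond to the components of the hypergraph of circuits.

In a connected matroid any two elements share a circuit. For any matroid and almost all $w$, the greedy algorithm gives $x_e(w)=1$ exactly when $w_e>0$ and $\{j\mid w_j>w_e\}$ does not span $e$. We need two further standard facts.

**Proposition 2** [10, Theorem 39.1] *A packing problem that is not a matroid has a set $T$ and distinct $e,i,j\notin T$ such that $T+e$ and $T+i+j$ are feasible, while $T+e+i$ and $T+e+j$ are not.*

We then say that $(e;i,j)$ is a *fork at* $T$.

**Proposition 3** [3, Section 2] *The bases of a connected matroid $M$ of rank $k$ are the $k$-sets $S$ with $|S\cap Z|\le\mathrm{rank}(Z)$ for all proper flats $Z$ such that $|Z|\ge2$ and both $M|Z$ and $M/Z$ are connected.*

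We call these flats *essential*. Finally, the weights $\omega$ of a Boolean threshold function satisfy
$$|\omega_i|>|\omega_j|\quad\text{if the function depends on variable } i \text{ but not on variable } j.\tag{2}$$

## 3 Main results

Section 3.1 reduces the question to packing problems, which Section 3.2 classifies. Section 3.3 determines when the two parts of a problem can share one hidden layer.

### 3.1 A necessary condition for solvability

Let $I$ and $J$ be the packing problems consisting of all subsets of members of $F$ and of $\bar F$, respectively. We say that $F$ *splits* if, for almost all $w$, the point $x(w)$ maximizes both $w^+$ and $w^-$ over $F$. In that case
$$x^F_e(w)=\begin{cases}x^I_e(w)&\text{if }w_e>0,\\ 1-x_e^J(-w)&\text{if }w_e<0,\end{cases}\tag{3}$$
and $F$ is the intersection of $I$ with the covering problem $\bar J$.

**Theorem 1** *Let $F$ be full and solvable. After suitable flips, $F$ splits and both $I$ and $J$ are solvable.*

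**Proof** For a nonconstant coordinate $e$, define its *price* by
$$\tau(w)=\max_{x\in F,\ x_e=0}\ \sum_{i\ne e}w_ix_i\ -\max_{x\in F,\ x_e=1}\ \sum_{i\ne e}w_ix_i .$$
Thus $x_e(w)=1$ exactly when $w_e>\tau(w)$. The price in the mirror image is $-\tau(-w)$. All our obstructions derive from the next lemma.

**Lemma 1** *Let $F$ be solvable and $e\in S\subseteq E$.*

*(a) The prices of $e$ in the sections on $S$ and in their mirror images, where defined, are totally ordered as functions.*

*(b) If $x_e$ is not constant, one of the faces $x_e=0$ and $x_e=1$ has dimension $\dim F-1$.*

*(c) Fix an ordering of $E$. For $s\in\{-1,1\}^E$, let $x[s]\in F$ be obtained by maximizing the terms $s_ix_i$ lexicographically. Then $x_e[s]$ is a threshold function of $s$.*

Call two coordinates *adjacent* if some facet inequality involves both.

**Lemma 2** *Let $F$ be full and solvable.*

*(a) Every facet inequality can be scaled to have coefficients $\alpha_i\in\{0,\pm1\}$. The product $\alpha_i\alpha_j$, called the sign of the edge $ij$, is the same for all facets involving $i$ and $j$.*

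*(b) The adjacency graph has no induced path or cycle on four vertices.*

*(c) The signs on every triangle have product $+1$.*

**Lemma 3** *If facets $x(D)\le b$ and $x(D')\ge b'$ of a full solvable problem meet in codimension two, then $D$ and $D'$ are disjoint or nested.*

By Lemma 2, every chordless cycle is a positive triangle, so all cycles are positive. Flipping along a spanning forest therefore makes all edges positive. Every facet is then *uniform*, that is, of the form $x(D)\le b$ or $x(D)\ge b$.

Now drop one coordinate $e$. A facet of the projection comes either from a facet not involving $e$, or from two facets as in Lemma 3 with $e\in D\cap D'$. In the latter case its normal is $1_D-1_{D'}$, so it is again uniform. By induction, all projections of $F$ have uniform facets.

Fix $w$ with no zero entries and a unique optimum, and put
$$P=\mathrm{conv}(F)+\{v\mid v_iw_i\le0\text{ for all }i\}.$$
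A facet inequality of $P$ with support $D$ defines a facet of the projection of $F$ onto $D$, so it is uniform. Its nonzero coefficients have the signs of $w$. Hence $w$ has constant sign on $D$. It follows that $P$ is the product of its projections onto the positive and the negative coordinates of $w$. Since $x(w)$ maximizes $w$ over $P$, it maximizes both $w^+$ and $w^-$.

Finally, adding a large multiple of $\mathrm{sgn}(w_e)-1$ to the argument of $\Theta$ in (1) gives $x^I_e$. The same argument applies to $J$. □

### 3.2 The solvable packing problems

In the following theorem, the unions defining $K$ are partitions into nonempty blocks, and all parameters are positive integers.

**Theorem 2** *A full packing problem is solvable if and only if it is a product of problems of the following types, each on its own ground set $K$.*

*I. $x(K)\le k$.*

*II. $K=A\cup B$, with $x(A)\le p$, $x(B)\le q$ and $x(K)\le p+q-1$.*

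*III. $K=A\cup B$ and $k=|A|\ge2$, with $x(K)\le k$, $x(A)\le k-1$ and $x(B)\le r$. Here $r=k$, or $r=k-1$ and $|B|=k$.*

*IV. $K=A\cup B_1\cup\dots\cup B_m$, $m\ge2$ and $k=|A|$, with*
$$x(A\cup B_i)\le k\ \ (i\ge1),\qquad x(B_i)\le1\ \ (i\ge2),\qquad x(B_1)\le r.$$
*Here $r=1$, or $r=k$, or $r=k-1$ and $|B_1|=k$.*

Types I–III are matroids. In type IV we call the $B_i$ *classes*, and we call a class *special* if it contains a feasible pair. If no class is special, any class can serve as $B_1$.

**Proof** Fix an ordering with last element $e$. A set $S\subseteq E-e$ *blocks* $e$ if $e$ cannot be added to the feasible set obtained by scanning $S$ greedily. We call $\omega$ *blocking weights* if this happens exactly when $\omega(S)$ reaches some threshold. By Lemma 1(c), a solvable packing problem has blocking weights for every ordering.

Necessity follows from Lemmas 4 and 6 below. Lemma 5 prepares for the latter.

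**Lemma 4** *A full, connected, solvable matroid is of type I, II or III.*

**Lemma 5** *Let $(e;i,j)$ be a fork at $T$ in a solvable packing problem.*

*(a) No circuit contains both $i$ and $j$.*

*(b) For $A\subseteq T+e$, the set $A+i$ is a circuit if and only if $A+j$ is.*

*(c) If $f$ is a further element with $T+f$ feasible, then one of $T+f+e$, $T+f+i$, $T+f+j$ is feasible.*

**Lemma 6** *A full, connected, solvable packing problem that is not a matroid is of type IV.*

We turn to sufficiency. One hidden node forces $x_e=0$ when $w_e<0$, so assume $w_e>0$. Type I requires only a count of the elements heavier than $e$. In type II, let $e\in A$, and let $u$ and $v$ count the heavier elements in $A$ and $B$. We may assume $q\le N$, and then $x_e=1$ exactly when $Nu+v<N(p-1)+q$. The case $e\in B$ is symmetric.

For type IV, let $M_i$ be the matroid induced on $A\cup B_i$. Adding the constraint $x(A)\le k-1$ gives a matroid $M_i'$, whose rank function differs only at $A$. So spanning $e$ in $M_i$ and in $M_i'$ differ only at the set $A-e$. Let $\mathcal T$ consist of the subsets of $K\setminus A$ with at most one element in each class.

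**Lemma 7** *In type IV, let $e\in B_i$, or let $e\in A$ and $i=1$. For almost all $w$ with $w_e>0$, the set $S=\{j\in A\cup B_i\mid w_j>w_e\}$ has the following properties.*

*(a) If $S\ne A-e$, then $x_e(w)=1$ exactly when $S$ does not span $e$ in $M_i$.*

*(b) If $S=A-e$ and $e\in A$, then $x_e(w)=1$ exactly when $w_e>w(T)$ for all $T\in\mathcal T$.*

*(c) If $S=A$ and $e\in B_i$, then $x_e(w)=1$ exactly when $w(T)>w_a$ for some $a\in A$ and some $T\in\mathcal T$ containing $e$.*

Call weights $\omega$ on $(A\cup B_i)-e$ *exact* if each $S\ne A-e$ is strictly heavier than $A-e$ when it spans $e$, and strictly lighter otherwise. Give weight $1+\varepsilon$ to the block containing $e$ and weight 1 to the other block. These weights are exact for the following choices of $\varepsilon$.

- If $B_i$ is not special, take $\varepsilon=N$. A set $S\ne A-e$ spans $e\in A$ when it contains $A-e$, and spans $e\in B_i$ when it meets $B_i$.
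- If $B_i$ is special and $r=k$, take $\varepsilon=1/N$. Here $S$ spans $e$ when $|S|\ge k$.
- If $B_i$ is special and $r=k-1$, take $\varepsilon=2/(2k-3)$. The preceding rule has the single exception $S=B_i-e$, and $k<(k-1)(1+\varepsilon)<k+\varepsilon$.

Let $h(w)$ count the satisfied inequalities in Lemma 7(b) or (c), as appropriate. For small $\delta>0$, a threshold on $-\omega(S)+\delta h(w)$ gives $x_e(w)$. Exact weights also represent spanning in $M_1'$, which settles type III. □

### 3.3 A necessary and sufficient condition for solvability

Call $I$ and $J$ *compatible* if they have common blocking weights for every ordering. Their thresholds may differ.

**Theorem 3** *A full problem $F$ is solvable if and only if, after suitable flips, it splits and $I$ and $J$ are compatible products of problems of types I–IV.*

**Proof** Let $F$ be solvable, and apply Theorems 1 and 2. Fix an ordering ending with $e$, and use (3). If $s_e=1$, then $x_e[s]=0$ exactly when $\{j\ne e\mid s_j=1\}$ blocks $e$ in $I$. If $s_e=-1$, then $x_e[s]=1$ exactly when $\{j\ne e\mid s_j=-1\}$ blocks $e$ in $J$. So the negatives of the weights in Lemma 1(c) are common blocking weights.

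For the converse, fix $e$. It suffices to find one function $g$ as in (1) that gives both $x^I_e$ and $x^J_e$ for $w_e>0$, each with its own threshold. Indeed, $g$ is odd, so by (3) the node $\mathrm{sgn}(w_e)$ need only switch the threshold.

Let $K$ and $K'$ be the connected factors of $I$ and $J$ that contain $e$. If both are matroids, common blocking weights supply $g$. So assume that $K$ is of type IV. We make three observations on common weights $\omega$, valid for a type IV factor of either problem.

(i) Elements of different classes share no circuit of $I$ or $J$. This is because the proof of Lemma 5(a) uses only the blocking weights.

(ii) If the ordering ends in $A\cup B_i$ and starts with an element $z$ of another class, then $\omega$ is exact on $A\cup B_i$. Indeed, blocking by $S$ and by $S+z$ means spanning in $M_i$ and in $M_i'$, respectively. In particular, the elements in the block of the last element outweigh those of the other block.

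(iii) If the ordering ends with $a\in A$ and $B_1$ is special, then $\omega_y>\omega_z$ for all $y\in B_1$ and $z\notin A\cup B_1$. Indeed, for $b\in A-a$ and $y'\in B_1-y$, the set $A-a-b+y'+y$ blocks $a$, while $A-a-b+y'+z$ does not.

The sets $K$ and $K'$ are nested. Otherwise take an ordering that starts with $z\in K\setminus K'$ and $f\in K'\setminus K$ and ends with $e$. Blocking depends on $z$ only in $I$, and on $f$ only in $J$, contradicting (2).

If $K'$ is a matroid, then by (i) it lies in some $A\cup B_i$. If $K'$ is of type IV, we may assume $K'\subseteq K$. By (i), its blocks are then $A\cap K'$ and the nonempty sets $B_i\cap K'$. By (ii) and (2), $K'$ contains every block that it meets.

We now choose a class $B_i$. If $e\notin A$, take the class of $e$. If $e\in A$ and some class is special for $I$ or $J$, take that class. By (iii) it is unique, and by (iii) and (2) it lies in $K'$ whenever $K'$ meets another class. In the remaining case take a class meeting $K'$, or any class if there is none.

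With this choice, Lemma 7 applies to each type IV factor with the same set $A\cup B_i$, and this set contains $K'$ if $K'$ is a matroid. Take an ordering that ends with $e$ and starts in another class, lying in $K'$ if $K'$ is of type IV. By (ii), the common weights are exact for each type IV factor.

Let $h$ and $h'$ count the satisfied inequalities of Lemma 7 for $I$ and $J$, with $h'=0$ if $K'$ is a matroid. The inequalities for $J$ are among those for $I$. For small $\delta>0$, put
$$g=-\omega(S)+\delta h'+\delta^2h+\text{constant}.$$
This serves for $I$, because all its inequalities have small positive weights. It serves for $J$, because the term $\delta^2h$ is negligible. □

**Corollary 1** *A solvable problem of dimension $d\ge1$ has at most $4d-2$ facets.*

**Proof** Pass to a full projection of dimension $d$. Splitting gives $\mathrm{conv}(F)=\mathrm{conv}(I)\cap\mathrm{conv}(\bar J)$.

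The systems in Theorem 2 are totally unimodular. Types I–III are laminar, and type IV reduces to the incidence matrix of a star when repeated columns and unit rows are deleted. Together with $0\le x\le1$, these systems therefore describe the convex hulls. Each has at most $|K|-1$ inequalities in more than one variable. The total is thus at most $2d+2(d-1)$. □

## 4 Discussion and concluding remarks

Corollary 1 excludes the travelling salesman problem for all sufficiently large sizes, and likewise every family with superlinearly many facets in its dimension. It does so for any number of hidden nodes, and without complexity assumptions.

Theorem 2 gives exact answers for particular packing problems. The weighted stable set problem on a graph is solvable precisely when each component consists of cliques that share one vertex and are otherwise disjoint. Weighted matching on a simple graph is solvable precisely when each component is a triangle or a tree of diameter at most three.

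The facet bound is nearly attained. For $|A|=3$ and $N\ge5$, consider the constraints $1\le x(A)+x_y\le3$ for all $y\notin A$. This problem splits, and $I=J$ is of type IV. It is therefore solvable, and it has $4N-6$ facets.

Compatibility cannot be omitted from Theorem 3. For $|A|=3$, the problem given by $x(A)+x_y\le3$ and $x(A)+x_z\ge1$ splits into products of type I. Its factors overlap without being nested, so it is not solvable.

Without type IV factors, $N(N+1)/2$ hidden nodes suffice for a full solvable problem. A problem of type IV needs at least $k\prod_i(|B_i|+1)$ nodes, because each hyperplane $w_a=w(T)$ carries a facet of the region where $A$ is optimal.

Our results assume that all real objectives are admitted. They do not decide which problems become solvable when the objective is confined to a prescribed cone or subspace.

## Appendix

**Proof of Lemma 1** (a) Evaluate (1) at $(\lambda v,w)$, where $w\in\mathbb R^S$, the generic vector $v\in\mathbb R^{E\setminus S}$ has signs that select the section, and $\lambda\to\infty$. Terms whose $u_j$ is not supported in $S$ become constant. The other terms form an odd function of $w$ that does not depend on the section. The sets $\{w\mid x_e(w)=1\}$ of all sections and mirror images are superlevel sets of this function, so they are nested up to null sets. Since prices are continuous, (a) follows.

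(b) By (a) with $S=E$, the function $\tau(w)+\tau(-w)$ does not change sign. It is the difference of the widths of the two faces in direction $w$. Hence the direction space of one face contains that of the other, which proves (b).

(c) Number the coordinates in order and take $w_i=s_i\varepsilon^i$ with $\varepsilon$ small. Then $x(w)=x[s]$, and $\mathrm{sgn}(u_j\cdot w)$ is a fixed multiple of $s_i$, where $i$ is the first index in the support of $u_j$. □

A *balanced tetrahedron* consists of four affinely independent points, on exactly two of which some coordinate equals 1. By Lemma 1(b) it is not solvable. An example is the *chain* $x_1\le x_2\le x_3$. The proofs of Lemmas 2 and 3 use the following auxiliary result.

**Lemma 8** *Let $F$ be full and solvable.*

*(a) Suppose that the affine hull of a face is given by $c$ equations whose coefficient vectors remain independent on $S$. Then some section on $S$ meets the face in dimension $|S|-c$.*

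*(b) No section on three coordinates consists of two opposite vertices of the cube and at most one other point.*

*(c) Suppose that one facet has $\alpha_e=\alpha_i\ne0=\alpha_j$, and another has $\alpha'_e=\alpha'_j\ne0=\alpha'_i$. Then the five-point problem $x_e+x_i\le1$, $x_e+x_j\le1$, or its mirror image, is a section.*

**Proof** (a) Fix the coordinates outside $S$ one at a time. Each is nonconstant on the current face, so by Lemma 1(b) its value can be chosen to lower the dimension by exactly one.

(b) After flips and renumbering, such a section is $\{000,111\}$ or $\{000,110,111\}$. Let $\tau\le\bar\tau$ be the prices of coordinate 1 in it and in its mirror image. Both equal $-w_2$ when $w_3=0$. Moreover, $\tau(1,1)=-2$ and $\bar\tau(-1,-1)=2$.

By (a) there is a full section $H$ on the same coordinates. Its price cannot lie between $\tau$ and $\bar\tau$, as that would force $x_1=x_2$ on $H$. So its price is at most $\tau$, giving $x_1\ge x_2,x_3$ on $H$, or at least $\bar\tau$, giving $x_1\le x_2,x_3$. The same alternative holds for coordinate 2. Thus $H$ lies in a chain, and being full it equals that chain. This is impossible.

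(c) Apply (a) to both facets, and take mirror images where needed. We obtain $G$ satisfying $x_e+x_i\le1$ and $G'$ satisfying $x_e+x_j\le1$, each with at least three tight points. By symmetry, assume that the price of $e$ in $G$ is at least that in $G'$.

The latter price is 1 at $(w_i,w_j)=(0,1)$. Hence $x_e=1$ forces $x_j=0$ in $G$. In the order $(e,i,j)$, the tight points of $G$ are therefore $100$, $010$ and $011$. By (b), $G$ also contains $000$ or $001$. It contains both, since otherwise it is a balanced tetrahedron. □

**Proof of Lemma 2** (a) By Lemma 8(a), a facet involving $i$ and $j$ is tight at two points of some section on $\{i,j\}$. These points form a diagonal, so $|\alpha_i|=|\alpha_j|$.

If the sign is positive, this section or its mirror image satisfies $x_i+x_j\le1$. The price of $i$ then has $\tau(1)=1$ and $\tau(-1)\le0$. A negative sign similarly gives a price with $\tau(-1)=1$ and $\tau(1)\le0$. By Lemma 1(a), the two cannot both occur.

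(b) Let $i,e,j,k$ be such a path or cycle, in this order. Each facet involves at most two of these coordinates. By Lemma 8(c), after flips there is a section $G$ on them whose part with $x_k=0$ is given by $x_e+x_i\le1$, $x_e+x_j\le1$. Its part with $x_k=1$ is empty, or arises from the same five points by fixing some of $x_i,x_j$.

Suppose that the latter part is nonempty and that $x_j=1$ is imposed. The projection onto $k,j,e$ is then the chain $x_k\le x_j\le1-x_e$. In the same way, $x_i=1$ is not imposed. If $x_j=0$ is imposed, the face $x_e+x_j=1$ is the balanced tetrahedron $\{e\},\{e,k\},\{j\},\{i,j\}$. The case $x_i=0$ is symmetric.

Thus $G$ is the product of the five-point problem centred at $e$ with a problem on $k$. Symmetrically, some section $G'$ is, up to flips, the product of the five-point problem centred at $j$ with a problem on $i$. Take an ordering ending with $i,k,j,e$. In $G$ the function $x_e[s]$ depends on $s_i$ and not on $s_k$, while in $G'$ the reverse holds. By Lemma 1(c) these two functions have common weights, contradicting (2).

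(c) In a negative triangle, no facet involves all three coordinates. Flip so that all three edges are negative. By Lemma 8(c), the problems $x_2,x_3\le x_1$ and $x_1,x_2\le x_3$ are sections or mirror images of sections. Their prices for coordinate 2 are $(-w_1-w_3^+)^+$ and $(-w_3-w_1^+)^+$, which are incomparable. □

**Proof of Lemma 3** Suppose $e\in D\cap D'$, $i\in D\setminus D'$ and $j\in D'\setminus D$. By Lemma 8(a), some section on $(e,i,j)$ has two points tight for both facets, necessarily $100$ and $011$. This section satisfies $x_i\le1-x_e\le x_j$. It is thus a chain or is excluded by Lemma 8(b), a contradiction. □

**Proof of Lemma 4** In a matroid, blocking means spanning. Let $Z$ be essential. We claim that, in the blocking weights of any $e$, each element $j$ on the side of $e$ in the partition $\{Z,E\setminus Z\}$ outweighs each element $i$ on the other side.

If $e,j\in Z$, take a circuit $C\subseteq Z$ containing both. Then $C-e$ spans $e$, while $C-e-j+i$ does not. If $e,j\notin Z$, take a cocircuit of $M/Z$ containing both, and let $H$ be its complement in $E$. Then $H$ does not span $e$. But $H-i+j$ does, because $Z-i$ spans $i$. This proves the claim.

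For two different bipartitions there are $e,i,j$ such that the first separates $i$ from $e,j$ and the second separates $j$ from $e,i$. Hence *all essential flats define the same partition* $\{A,B\}$. If there are none, the matroid is of type I. Otherwise, by Proposition 3, its bases are the $k$-sets $S$ with $p\le|S\cap A|\le q$, where we take both bounds to be attained. Connectivity gives $p<q$, and the case $q=p+1$ is of type II.

Let $q\ge p+2$. We show that *no $k$-set other than $A$ or $B$ is infeasible*, which gives type I or III. By symmetry it suffices to treat a nonredundant upper bound, so assume $q<\min(|A|,k)$. By averaging, we may take the weights to be constant on each block. Describe a set by the sizes of its intersections with $A$ and $B$.

Suppose $|A|\ge q+2$, and let $e\in B$. Neither $(q+2,k-q-1)$ nor $(q-2,k-q+1)$ spans $e$, but their midpoint does. This is impossible for a threshold function.

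Suppose $k\ge q+2$, and let $e\in A$. Both $(q,k-q-2)$ and $(q-2,k-q+2)$ span $e$, but their midpoint does not. This too is impossible.

Hence $|A|=k=q+1$, and the upper bound excludes only $A$. □

**Proof of Lemma 5** (a) Take an ordering ending with $i,e,j$. The set $T+e$ blocks $j$ and $T+i+e$ does not, so $\omega_i<0$. For a circuit $C$ containing $i$ and $j$, the set $C-j$ blocks $j$ and $C-j-i$ does not. This would give $\omega_i>0$.

(b) All circuits in question contain $e$. So it suffices to show that $T'+e+i$ and $T'+e+j$ are feasible for the same sets $T'\subseteq T$. Take a maximal counterexample, say with only $T'+e+j$ feasible, and let $f\in T\setminus T'$. The section at $T'$ on $\{e,f,i,j\}$ has exactly the circuits $\{e,i\}$ and $\{e,f,j\}$. Its face $x_e+x_f+x_j=2$ is the balanced tetrahedron $\{e,f\},\{e,j\},\{f,j\},\{f,i,j\}$.

(c) Otherwise, in the section at $T$ on $\{e,f,i,j\}$, the face $x_e+x_f+x_i=1$ is the balanced tetrahedron $\{e\},\{f\},\{i\},\{i,j\}$. □

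**Proof of Lemma 6** In a full solvable packing problem, two elements are adjacent exactly when they share a circuit. Indeed, by Lemma 8(a) both statements say that some section on them is $\{00,10,01\}$.

*Step 1: the classes.* By Proposition 2 and Lemma 5, there is a set $A$ such that
$$Y=\{y\notin A\mid A+y\text{ is a circuit}\}$$
contains two nonadjacent elements. For $a\in A$ and distinct $y,z\in Y$, Lemma 5(a) shows that $A-a+y+z$ is feasible exactly when $y$ and $z$ are nonadjacent. In that case $(a;y,z)$ is a fork at $A-a$. By Lemma 5(c), no element of $Y$ is then adjacent to both $y$ and $z$. So $Y$ is a union of mutually nonadjacent cliques $B_1,\dots,B_m$, with $m\ge2$. Put $K=A\cup Y$ and $k=|A|$.

*Step 2: $K=E$.* Otherwise choose a circuit $C$ that meets both $K$ and its complement, with $R=C\setminus K$ as small as possible. Let $f\in R$. By minimality, adding $R-f$ to a feasible subset of $K$ preserves feasibility.

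First suppose that $A\cup R$ is infeasible. Choose $A'\subset A$ maximal with $A'\cup R$ feasible, and put $T=A'\cup(R-f)$. Two elements $a,b\in A\setminus A'$ would give a fork $(f;a,b)$ at $T$, although they are adjacent. Hence $A'=A-a$. For $y,z$ in different classes, $(a;y,z)$ is a fork at $T$. By Lemma 5(c) we may assume that $T+f+y$ is feasible, so $(a;f,y)$ is a fork as well. Lemma 5(b) now gives $f\in Y$, a contradiction.

Next suppose that $A\cup R$ is feasible, and pass to the section at $R-f$ on $K+f$. The problem on $K$ is unchanged, $A+f$ is feasible, and $f$ is adjacent to an element of $K$. By Lemma 2(b), $f$ is adjacent to some $a\in A$. Let $C'$ be a circuit containing $a$ and $f$, and let $z$ lie in a class that $C'$ misses.

With $a$ last, $A-a+z$ blocks $a$ and $A-a+f$ does not, so $\omega_z>\omega_f$. Since $C'-a$ blocks $a$, so does $C'-a-f+z$. Thus $C'-f+z$ contains a circuit through $z$, which can only be $A+z$. This gives $A\subseteq C'$ and hence $C'=A+f$, again a contradiction.

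*Step 3: a single class.* Every circuit lies in some $A\cup B_i$. This set is a clique, so every section on it is a matroid, by Proposition 2 and Lemma 5(a). Let $M_i$ be the section at $\emptyset$. It is connected and has $A$ as a basis. The section at a single element of another class is $M_i'=M_i\setminus\{A\}$.

If $B_i$ has no feasible pair, then $M_i$ is given by $x(A\cup B_i)\le k$ and $x(B_i)\le1$.

Suppose instead that $\{y,y'\}\subseteq B_i$ is feasible. In $M_i'$ the set $A$ is a circuit, any two elements of $B_i$ share a circuit, and the circuit in $A-a+y+y'$ meets both blocks. So $M_i'$ is connected, and $A$ is an essential flat of rank $k-1$. By the proof of Lemma 4, the only other possible essential flat is $B_i$. Hence the bases of $M_i$ are the $k$-sets $S$ with $p\le|S\cap A|\le k$, where $p\le k-2$ is attained. The last part of that proof, applied to $M_i$, shows that only $B_i$ can be an infeasible $k$-set. This gives the other two values of $r$.

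*Step 4: at most one class has a feasible pair.* Suppose that $\{y,y'\}\subseteq B_1$ and $\{z,z'\}\subseteq B_2$ are feasible, and take distinct $a,b\in A$. By Step 3, $(a;y,z)$ is a fork at $T=A-a-b+y'+z'$. A circuit in $T+a+y$ contains $y$ and $y'$. Lemma 5(b) then gives a circuit containing $z$ and $y'$, which is impossible. So the problem is of type IV. □

**Proof of Lemma 7** The set $A$ is the optimum exactly when $w_a>w(T)$ for all $a\in A$ and $T\in\mathcal T$. This is necessary because each $(A-a)\cup T$ is feasible. It is sufficient because a feasible set that omits $t$ elements of $A$ has at most $t$ elements in each class. Its part outside $A$ is therefore a disjoint union of $t$ members of $\mathcal T$.

The other feasible sets form the product of $M_1'$ with the rank-one matroids on $B_2,\dots,B_m$. So if $A$ is not optimal, $x_e=1$ exactly when $S$ does not span $e$ in $M_i'$. For $S\ne A-e$ this is the rule in (a).

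That rule also holds when $A$ is optimal. In that case $S\subsetneq A-e$ for $e\in A$, and $S\supsetneq A$ for $e\in B_i$.

Finally, let $S=A-e$. If $e\in A$, then $e$ is the lightest element of $A$, and it is chosen exactly when $A$ is optimal. If $e\in B_i$, then $e$ is the heaviest element of its class, and it is chosen exactly when $A$ is not optimal. The criterion of the first paragraph now gives (b) and (c). □
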